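# When Do Hidden Reward Features Help Policy Evaluation from Preferences? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward learned from human preferences is often modeled as $r=f\circ\psi$, where $\psi$ is an unknown smooth feature of small dimension $k$. We ask whether this structure reduces the number of comparisons needed to evaluate a deterministic policy. Let states have dimension $p$ and actions dimension $m>k$. Let $f$ be $\gamma$-Hölder and $\psi$ be $\beta$-Hölder, with $\beta\ge2$ and $\beta>\gamma\ge(m-k-1)/2$. Ignoring the feature gives error $n^{-\gamma/(2\gamma+m)+o(1)}$ from $n$ comparisons, for every $p$. We prove that the feature improves this exponent **if and only if**
$$\beta>1+\frac{p}{m-k}.$$
For features of full rank in the action, we also determine the minimax error. It is $n^{-\gamma/(2\gamma+d_*)+o(1)}$, where
$$d_*=\max\Big\{\frac{\gamma m}{\beta},\ \min\Big(m,\ k+\frac{p+m-k}{\beta}\Big)\Big\}.$$

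## 1 Introduction

Li, Ji, Chen and Wang (2024) study off-policy evaluation from human preferences. They assume that the reward factors through a smooth low-dimensional feature, and offer this as the reason a small preference dataset suffices. Their analysis learns the reward in $L^2$ and transfers the error to the target policy through a restricted $\chi^2$-divergence.

A policy value, however, is a single integral. When the target has a known, bounded density ratio, importance weighting of reward labels estimates it at the parametric rate without any feature. Structure should matter most when coverage fails, and the basic example is a deterministic policy with continuous actions. There the restricted divergence is infinite, because its defining ratio is scale-invariant and its test class contains a multiple of every smooth function.

We ask whether the hidden feature helps in this case. There are three difficulties. (i) The target lives on a null set, so $L^2$ guarantees say nothing about it. (ii) The reward class is not convex. A linear estimator can pool all states but cannot follow the unknown level sets of $\psi$, while a local estimator can follow them but pools few states. (iii) Choice probabilities are nonlinear in the reward.

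**Our results.**

- We find the exact amount of feature smoothness at which the feature starts to help. It grows linearly with the state dimension, although the unstructured rate does not involve that dimension.
- For features of full rank in the action, we determine the minimax exponent on both sides of the threshold.

The main step is the lower bound. It hides a ridge in the reward along a random surface that fluctuates at all scales and is pinned to the target policy.

### 1.1 Related Work

**Composite functions.** Schmidt-Hieber (2020) determines $L^2$ rates for compositions, where the feature helps as soon as $\beta>\gamma\vee1$. The closest work is Juditsky, Lepski and Tsybakov (2009). For scalar features and sup-norm loss, they prove a general lower bound and match it when $\beta,\gamma\le2$. Serdyukova (2026) gives pointwise lower bounds for linear features. These results do not determine the rate for an integral over a submanifold.

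**Policy evaluation and preferences.** Kallus and Zhou (2018) evaluate deterministic policies by kernel smoothing in the action. Zhang et al. (2025) and Frauen et al. (2026) develop efficient inference from preferences for pathwise differentiable functionals. The value studied here is not such a functional.

**Borrowed techniques.** Combining pairwise linear estimators follows Cai and Low (2004) and Juditsky and Nemirovski (2020). Nilpotent approximation and smoothing by iterated flows come from Rothschild and Stein (1976) and Christ et al. (1999). Our reward labels use higher-order orthogonality (Mackey et al., 2018), with the competing item playing a role like the special regressor of Lewbel (2000). The lower bound uses the standard second-moment method, local nondeterminism (Berman, 1973), and the expansion familiar from the sine-Gordon model (Fröhlich, 1976).

**Notation.** $B(x,\rho)$ is a ball, $B(\rho)=B(0,\rho)$, and $\sigma_k$ is the $k$-th singular value. Constants $c,C$ may change between lines. They depend only on fixed parameters and never on $n$, which is assumed large.

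## 2 Preliminaries

### 2.1 Markov Decision Process

The state and action spaces are the flat tori $\mathbb T^p$ and $\mathbb T^m$, where $\mathbb T=\mathbb R/\mathbb Z$ and $p\ge1$. The horizon $H$ is fixed. The target policy consists of $L$-Lipschitz maps $\pi_h:\mathbb T^p\to\mathbb T^m$, and its state distribution at step $h$ has a density $\mu_h\le L$. Its value is
$$v^\pi=\sum_{h=1}^H\int r_h(s,\pi_h(s))\,\mu_h(s)\,ds .$$
To isolate the cost of preferences, we give the learner the dynamics, and hence $\mu_h$.

### 2.2 Hölder Functions and Kernels

The $C^\beta$ norm controls the derivatives of order less than $\beta$, and the Hölder seminorm of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. A function is *$t$-smooth* if $|\partial^\alpha u|\le C_\alpha t^{-|\alpha|}$ for all multi-indices $\alpha$.

The resolution $\delta$ will be a negative power of $n$. Fix a small $\varepsilon>0$ and put $\theta=\delta^\varepsilon$. Fix an integer $N>\beta$ with $N\varepsilon\ge\gamma+2$. In any dimension, $K$ denotes a smooth kernel supported in $B(1)$, with integral one and vanishing moments of orders $1,\dots,N$. Define
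$$G_tu(a)=\int K(v)\,u(a+\theta tv)\,dv .$$
By Taylor's theorem, $G_tu=u+O(\theta^N)$ when $u$ is $t$-smooth.

## 3 Preference-Based Evaluation with Candidate Features

Throughout, $1\le k<m$, $\beta\ge2$ and $\beta>\gamma>0$. We write
$$d=p+m,\qquad q=m-k,\qquad \bar\gamma=\gamma\vee1,\qquad\beta_*=1+p/q.$$
We use the three-way comparisons of Li et al., in which a fixed pair $x^f$ of reward zero is always offered.

**Assumption 3.1 (Preferences).** For each $h$ we observe $n$ independent triples $(X,X',Y)$. The state-action pairs $X,X'$ are independent and uniform. The choice $Y\in\{0,1,2\}$ has probabilities proportional to $(1,e^{r_h(X)},e^{r_h(X')})$.

**Assumption 3.2 (Reward).** We have $r_h=f_h\circ\psi_h$, where $\psi_h:\mathbb T^d\to\mathbb R^k$ and $f_h:\mathbb R^k\to\mathbb R$ are unknown, $\|\psi_h\|_{C^\beta}\le L$ and $\|f_h\|_{C^\gamma}\le L$. Moreover $0\le r_h\le1$, $r_h(x^f)=0$ and $\max r_h\ge1/L$.

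We call the features *regular* if $\sigma_k(\nabla_a\psi_h(s,\pi_h(s)))\ge1/L$ for all $s$ and $h$. Steps are treated separately, so we drop $h$.

The first stage turns comparisons into labels.

**Lemma 3.3 (Reward labels).** Using half the comparisons as auxiliary data, one can attach a label $R_i$ to the first item $X_i=(s_i,a_i)$ of each remaining comparison. With probability $1-O(1/n)$ over the auxiliary data, the pairs $(X_i,R_i)$ are conditionally i.i.d., $|R_i|\le C$, and
$$\sup_x|\mathbb E[R_i\mid X_i=x]-r(x)|\le Cn^{-1/2}.$$

The second stage splits the reward into frequency bands in the action. Choose $\delta^{\bar\gamma/\beta}=t_0>\dots>t_J=\delta$ with $t_j\ge\theta t_{j-1}$ and $J\le C$. For band $j$, set
$$D_j=G_{t_j}-G_{t_{j-1}},\quad t=t_{j-1},\quad \rho=(\delta^{\bar\gamma}t^{1-\bar\gamma})^{1/\beta},\quad \lambda=(t/\rho)^{1/(\beta-1)}.$$
Then $\rho^\beta\le\delta\le t\le\rho\le\lambda\le1$.

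A polynomial $P:\mathbb R^m\to\mathbb R^k$ is *admissible* if it has degree less than $\beta$, coefficients bounded by $C$, and $\sigma_k(\nabla P(0))\ge1/(2L)$. It *fits* a map $\psi$ of the action if
$$|\partial^\alpha(\psi-P)(0)|\le Ct\rho^{-|\alpha|}\qquad(1\le|\alpha|<\beta).$$

**Lemma 3.4 (One kernel for two features).** For admissible $P_1,P_2$ there is a kernel $W$ supported in $B(2\rho)$, with
$$\|W\|_1\le C,\qquad\|W\|_\infty\le C\theta^{-6m}t^{-k}\rho^{-q},$$
that has the following property. Let $g=f\circ\psi$, where $\|f\|_{C^\gamma},\|\psi\|_{C^\beta}\le L$ and $\sigma_k(\nabla\psi(0))\ge1/L$. If either $P_1$ or $P_2$ fits $\psi$, then $\int Wg=D_jg(0)+O(\delta^\gamma)$.

Both lemmas are proved in Appendix C.

For band $j$, partition the states into cubes of side comparable to $\theta\lambda$. A *candidate* assigns to each cube, with center $s_0$, a polynomial in $(s,a)$ of degree less than $\beta$, expanded at $(s_0,\pi(s_0))$. Its coefficients are bounded and lie on a grid of mesh $\delta$. Evaluating it at $(s,\pi(s)+\cdot)$ gives a polynomial in the action for each $s$. We keep the candidates for which all these polynomials are admissible.

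For two candidates $Q,Q'$, Lemma 3.4 gives a family of kernels $W^{j,Q,Q'}=(W_s)_s$. For any such family, let $\widehat I[W]$ be the sample mean of $R_i\,\mu(s_i)\,W_{s_i}(a_i-\pi(s_i))$. We identify $G_t$ with its kernel.

**Algorithm 1 (Evaluation with candidate features).** For each step $h$:

1. Construct the labels of Lemma 3.3.
2. If $\beta\le\beta_*$, set $\widehat v_h=\widehat I[G_\delta]$.
3. Otherwise, set $\widehat v_h=\widehat I[G_{t_0}]+\sum_{j=1}^J\min_Q\max_{Q'}\widehat I[W^{j,Q,Q'}]$.

Output $\sum_h\widehat v_h$, clipped to $[0,H]$.

## 4 Main Results

Let $\mathfrak R_n=\inf_{\widehat v}\sup\mathbb E|\widehat v-v^\pi|$, where the supremum is over the instances described above. Let $\mathfrak R_n^{\rm reg}\le\mathfrak R_n$ be the same quantity for regular features. Recall that
$$d_*=\max\{\gamma m/\beta,\ \min(m,\ k+(d-k)/\beta)\}.$$

**Theorem 4.1 (Lower bound).** If $m-k\le2\gamma+1$ and $L$ is a sufficiently large constant, then
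$$\mathfrak R_n^{\rm reg}\ge n^{-\gamma/(2\gamma+d_*)-o(1)}.$$

*Proof.* See Appendix A.

**Theorem 4.2 (Upper bounds).** We have $\mathfrak R_n^{\rm reg}\le n^{-\gamma/(2\gamma+d_*)+o(1)}$. Without regularity, $\mathfrak R_n\le n^{-\gamma/(2\gamma+d_\circ)+o(1)}$, where
$$d_\circ=m-\min\Big\{\frac12,\,1-\frac{\bar\gamma}\beta\Big\}\Big(q-\frac p{\beta-1}\Big)_+ .$$

*Proof.* See Appendix B.

If $\beta\le\beta_*$, then $d_*=d_\circ=m$. Otherwise $d_\circ<m$. This answers our question.

**Corollary 4.3 (Sharp threshold).** Under the conditions of Theorem 4.1, $\mathfrak R_n^{\rm reg}=n^{-\gamma/(2\gamma+d_*)+o(1)}$. With or without regularity, the minimax error is $n^{-\gamma/(2\gamma+m)+o(1)}$ when $\beta\le1+p/(m-k)$, and is polynomially smaller otherwise.

**(I) Learning and evaluation differ.** Take $p=20$, $m=2$, $k=1$ and $\gamma=1$. A feature with $\beta=21$ improves the $L^2$ regression exponent from $1/24$ to $21/64$ (Schmidt-Hieber, 2020). It leaves the evaluation exponent at $1/4$. For regular features with $\beta=42$, the evaluation exponent becomes $2/7$.

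**(II) Averaging does not remove the cost of the feature.** For $k=1$, the dimension $1+(d-1)/\beta$ appears in the sup-norm bound of Juditsky et al. A perturbation near one point suffices for that loss, but it barely changes a policy value. Theorem 4.1 shows that the same cost survives averaging over all states, up to the point where ignoring the feature is cheaper.

**(III) Scope.** The lower bound also applies when the dynamics are unknown. The condition $m-k\le2\gamma+1$ is used only for a nonlinear term in the likelihood. For observed Bernoulli rewards without the anchor $x^f$, that term is absent and the corollary holds for every $\gamma<\beta$. We make no claim of computational efficiency.

## 5 Proof Sketch

**Outline for Theorem 4.2.** On a block of states of side $\lambda$, a polynomial describes $\nabla\psi$ to accuracy $\lambda^{\beta-1}$. A level set can then be followed, within thickness $\delta$, for a distance $\delta/\lambda^{\beta-1}$. The usable volume in the block is
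$$\lambda^p\,\delta^k\,(\delta/\lambda^{\beta-1})^q=\delta^m\lambda^{p-q(\beta-1)}.$$
Shrinking the blocks pays exactly when $\beta>\beta_*$.

**Outline for Theorem 4.1.** We add an oscillating ridge of height $\delta^\gamma$ along a Gaussian random surface that contains the graph of the policy. Every realization changes the value by the same amount. The second moment of the likelihood ratio expands into integrals of Gaussian characteristic functions over configurations of points. For each configuration, we construct test functions that are exactly affine near all its points. These reduce the integral to a triangular Gaussian one, and the resulting series is geometric.

## 6 Conclusion

A hidden reward feature helps to evaluate a deterministic policy precisely when its smoothness exceeds $1+p/(m-k)$. We have not determined the exponent for non-regular features above the threshold, for $\beta<2$, or in general for preferences with $m-k>2\gamma+1$.

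## A Proof of Theorem 4.1

Take $\pi\equiv0$ and uniform states, and vary only the first reward. Write $a=(u,z)\in\mathbb T^k\times\mathbb T^q$ and $y=(s,z)\in\mathbb T^{d'}$, where $d'=p+q$. Translate coordinates so that $x^f$ has $u_1=1/4$.

Fix $\beta'>\beta$. Define $\delta$ and $\tau$ by
$$n\,\delta^{2\gamma+k+\min(q,\,d'/\beta')}=n^{-\varepsilon},\qquad \tau=\delta^{1/\beta'}.\tag{1}$$
In this appendix, $\Lambda$ denotes a factor $C\log^C(1/\delta)$. It never depends on the moment order $j$.

**Step (i): the prior.** Let $\mathcal H$ be the subspace of the Sobolev space $H^{\beta'+d'/2}(\mathbb T^{d'})$ consisting of functions that vanish on $\{z=0\}$. Let $\Phi$ be a small constant times the standard Gaussian series in an orthonormal basis of $\mathcal H$.

The corresponding series for the whole Sobolev space is a random Fourier series with finite expected $C^\beta$ norm, since $\beta'>\beta$. Our series is a conditional expectation of that one. By the Jensen and Markov inequalities, we can choose the constant so that $\mathcal E=\{\|\Phi\|_{C^\beta}\le0.01\}$ has probability at least $0.99$.

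Take a smooth nonzero $\varphi\ge0$ supported in $[1,2]$, and put
$$b(x)=\frac{\sum_i\varphi(\delta i)\cos(4\pi ix)}{\sum_i\varphi(\delta i)},\qquad g_\Phi=\delta^\gamma\, b(u_1+\Phi(y))\prod_{i=2}^kb(u_i).$$
The function $b$ is even and $\frac12$-periodic, with $|b|\le b(0)=1$ and $\int b^2\asymp\delta$. It is $\delta$-smooth. By Poisson summation, it is $O(\delta^M)$ for every $M$ at any fixed distance from $\{0,\frac12\}$.

Choose a smooth compactly supported $f_0$ with values in $[0,\frac12]$, equal to $\frac12$ on $[-\frac12,\frac12]$ and to $0$ at $1$. The null reward is $r_0=f_0(\sin2\pi u_1)$. The ideal alternative is
$$r^\circ_\Phi=r_0-\log(1+g_\Phi).$$

To realize it within the class, choose two smooth cutoffs. Let $\chi(u_1)$ equal $1$ where $|\sin2\pi u_1|\le0.3$ and $0$ where $|\sin2\pi u_1|\ge0.4$. Let $\tilde\chi$ equal $1$ on $[-0.1,0.1]$ and vanish outside $[-0.2,0.2]$. Set
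$$\psi_1=\sin2\pi(u_1+\chi(u_1)\Phi(y)),\qquad\psi_i=\sin2\pi u_i\quad(i\ge2),$$
$$f(v)=f_0(v_1)-\log\Big(1+\delta^\gamma\prod_{i=1}^k\tilde\chi(v_i)\,b\Big(\frac{\arcsin v_i}{2\pi}\Big)\Big).$$
On $\mathcal E$ we have $f_0(\psi_1)=r_0$, and $\chi=1$ wherever $\tilde\chi(\psi_1)\neq0$. Hence $r_\Phi=f\circ\psi$ satisfies Assumption 3.2 and equals $r^\circ_\Phi+O(\delta^M)$ for every $M$.

Since $\Phi(s,0)=0$, we have $\nabla_u\psi=2\pi I$ on the graph of the policy, so the feature is regular. The value under $r_\Phi$ is lower than the null value by exactly $\log(1+\delta^\gamma)$.

**Step (ii): the second moment.** Reveal, for each of the $2n$ sampled items $x$, an independent exponential variable of rate $e^{r(x)}$. These variables can simulate the choices: add one of rate $1$ for $x^f$ and select the smallest.

For exponential densities $e_g$ of mean $1+g$, direct integration gives $\int e_ge_{g'}/e_0=(1-gg')^{-1}$. Let $\Phi'$ be an independent copy of $\Phi$, and put $U=\int g_\Phi g_{\Phi'}$ and $V=\int g_\Phi^2g_{\Phi'}^2$. The $\chi^2$-divergence of the ideal mixture from the null satisfies
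$$1+\chi^2=\mathbb E\Big(\int\frac1{1-g_\Phi g_{\Phi'}}\Big)^{2n}\le\mathbb Ee^{2nU+4nV}\le\big(\mathbb Ee^{4nU}\,\mathbb Ee^{8nV}\big)^{1/2}.\tag{2}$$

Let $\Delta=\Phi-\Phi'$. Rescale the norm of $\mathcal H$ by a constant so that
$$\operatorname{Var}\Big(\sum_l\zeta_l\Delta(y_l)\Big)=\sup_{\|\phi\|_{\mathcal H}\le1}\Big(\sum_l\zeta_l\phi(y_l)\Big)^2.\tag{3}$$

For points $y_1,\dots,y_j$, put $\rho_l=\frac14\wedge\min_{i<l}|y_l-y_i|$, with $\rho_1=\frac14$. If $\kappa(y,\rho)\ge0$ is nonincreasing in $\rho$, then
$$\int\prod_{l=1}^j\kappa(y_l,\rho_l)\,dy\le j!\,\Gamma(\kappa)^j,\qquad\Gamma(\kappa)=\sup_{y'}\int\kappa\big(y,\tfrac14\wedge|y-y'|\big)\,dy.\tag{4}$$
To see this, integrate the points in reverse order, bounding each factor by a sum over the possible nearest earlier points.

**Step (iii): moments of $U$.** By Parseval's identity in $u$,
$$U=c_\delta\,\mathbb E_\zeta\int e^{\mathrm i\zeta\Delta(y)}dy,\qquad c_\delta\asymp\delta^{2\gamma+k},$$
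for a random frequency $\zeta$ with $|\zeta|\ge1/\delta$. Therefore
$$\mathbb EU^j=c_\delta^j\,\mathbb E_{\zeta_1,\dots,\zeta_j}\int\exp\Big(-\tfrac12\operatorname{Var}\sum_l\zeta_l\Delta(y_l)\Big)dy.\tag{5}$$
The integral is unchanged if we replace each $y_l$ by $y_l+v_l$ and average over independent $v_l$, uniform on a centered cube of diameter $\tau$. We bound this average for fixed $y$ and $\zeta$.

*Counting neighbors.* If $\rho_l\ge\tau$, let $n_l$ be the number of points of the configuration in $B(y_l,\rho_l/4)$. Otherwise let $n_l=1$. Points with $\rho_l\in[\rho,2\rho)$ are $\rho$-separated, so their balls are disjoint. Summing over dyadic $\rho$ gives $\sum_ln_l\le Cj\log(1/\delta)$. By the AM–GM inequality,
$$\prod_ln_l\le\Lambda^j.\tag{6}$$

*Test functions.* For a coordinate $i$ of $y$, define
$$\varrho_{li}=\begin{cases}\rho_l&\text{if $i$ is a $z$-coordinate},\\ \rho_l\wedge|z_l|&\text{if $i$ is an $s$-coordinate}.\end{cases}$$
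Call $(l,i)$ *active* if $\varrho_{li}\ge24n_l\tau$.

For an active pair, write $\varrho=\varrho_{li}$ and split $\{\varrho/8<|y-y_l|<\varrho/4\}$ into $n_l$ annuli of equal width. One of them contains no point of the configuration. Choose a radial cutoff $\chi_{li}$ that falls from $1$ to $0$ in the middle third of this annulus. It is constant on every ball $B(y_{l'},\tau)$, with value $1$ for $l'=l$ and value $0$ for $l'<l$.

Let $\phi_{li}$ be $\chi_{li}$ times the $i$-th coordinate of $y-y_l$. The exception is when $i$ is a $z$-coordinate and $|z_l|<\rho_l$; then we use that coordinate of $z$ itself. In every case $\phi_{li}$ vanishes on $\{z=0\}$. It is supported in a ball of radius $\varrho$ and satisfies $|\partial^\alpha\phi_{li}|\le Cn_l^{|\alpha|}\varrho^{1-|\alpha|}$. Interpolating between integer Sobolev norms gives
$$\|\phi_{li}\|_{\mathcal H}\le Cn_l^C\varrho_{li}^{1-\beta'}.$$

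*A triangular integral.* For active pairs, put
$$x_{li}(v)=\sum_{l'}\zeta_{l'}\phi_{li}(y_{l'}+v_{l'})=\text{const}+\zeta_lv_{li}+\sum_{l'>l}\chi_{li}(y_{l'})\zeta_{l'}v_{l'i}.$$
Fix the inactive coordinates of $v$. The map from the active coordinates to $x$ is affine and triangular, with diagonal entries $\zeta_l$. In particular, the $\phi_{li}$ are linearly independent.

Let $\mathsf G$ be their Gram matrix. By (3), the variance at the shifted points is at least $x^\top\mathsf G^{-1}x$. Hadamard's inequality gives
$$\int e^{-x^\top\mathsf G^{-1}x/2}dx=\det(2\pi\mathsf G)^{1/2}\le\prod_{\rm active}\sqrt{2\pi}\,\|\phi_{li}\|_{\mathcal H}.$$
Since $\delta=\tau^{\beta'}$, the average over $v$ is at most
$$\prod_{\rm active}\frac{C\|\phi_{li}\|_{\mathcal H}}{\tau|\zeta_l|}\le\prod_{\text{all }(l,i)}Cn_l^C\Big(1\wedge\frac\tau{\varrho_{li}}\Big)^{\beta'-1}.$$
Here we used that the factor for each inactive pair is at least one when $C$ is large.

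Combining this with (4)–(6) gives $\mathbb EU^j\le j!\,(c_\delta\Lambda\Gamma(\kappa))^j$, where
$$\kappa(y,\rho)=\Big(1\wedge\frac\tau\rho\Big)^{q(\beta'-1)}\Big(1\wedge\frac\tau{\rho\wedge|z|}\Big)^{p(\beta'-1)}.$$

*Summing over scales.* Split the integral defining $\Gamma(\kappa)$ into regions where $\rho\vee\tau\asymp R\tau$ and $(\rho\wedge|z|)\vee\tau\asymp A\tau$, for dyadic $1\le A\le R\le1/\tau$. Such a region has volume at most $C\tau^{d'}R^pA^q$. It contributes at most
$$C\tau^{d'}R^{\,p-q(\beta'-1)}A^{\,q-p(\beta'-1)}.$$
This monomial is largest at one of $(R,A)=(1,1)$, $(1/\tau,1)$ and $(1/\tau,1/\tau)$. Its values there are $\tau^{d'}$, $\delta^q$ and $\tau^{d'(\beta'-1)}$. The third is at most the first because $\beta'>2$. Thus $\Gamma(\kappa)\le\Lambda\delta^{\min(q,d'/\beta')}$. By (1),
$$\mathbb Ee^{4nU}\le\sum_{j\ge0}(\Lambda n^{-\varepsilon})^j=1+o(1).$$

**Step (iv): moments of $V$.** We have $V\le C\delta^{4\gamma+k}\int F(\Delta(y))\,dy$, where
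$$F(x)=\delta^{-1}\int b^2(u)\,b^2(u+x)\,du.$$
This function is periodic, with $0\le F\le C$ and $\int_{\mathbb T}F\le C\delta$.

Take a bump supported in $B(y_l,\rho_l/4)$. If $|z_l|<\rho_l$, multiply it by the coordinate of $z$ that is largest in absolute value at $y_l$. This function lies in $\mathcal H$ and vanishes at all earlier points. By (3), the conditional standard deviation of $\Delta(y_l)$ given the earlier values is therefore at least $c(\rho_l\wedge|z_l|)\rho_l^{\beta'-1}$.

The conditional mean of $F(\Delta(y_l))$ is then at most $\kappa'(y_l,\rho_l)$, where
$$\kappa'(y,\rho)=C\Big(1\wedge\frac{\delta}{(\rho\wedge|z|)\rho^{\beta'-1}}\Big).$$
Distances below $\tau$ contribute $C\tau^{d'}$ to $\Gamma(\kappa')$. A dyadic shell of radius $\rho\ge\tau$ contributes at most $\Lambda\delta\rho^{d'-\beta'}$. Hence $\Gamma(\kappa')\le\Lambda(\tau^{d'}\vee\delta)$.

Since $q\le2\gamma+1$, equation (1) gives $n\delta^{4\gamma+k}\Gamma(\kappa')\le\Lambda n^{-\varepsilon}$. By (4), $\mathbb Ee^{8nV}=1+o(1)$.

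**Step (v): conclusion.** By (2), the ideal mixture is within $o(1)$ of the null in total variation. Conditioning on $\mathcal E$ and replacing $r_\Phi^\circ$ by $r_\Phi$ costs at most $0.01+o(1)$. Le Cam's inequality gives $\mathfrak R^{\rm reg}_n\ge c\delta^\gamma$. Letting $\beta'\downarrow\beta$ and $\varepsilon\downarrow0$ yields the dimension $\min(m,k+d'/\beta)$.

For the remaining term, take $\psi=(\sin2\pi u_i)_{i\le k}$ and $f(v)=(1-v_1)/2$ on $[-1,1]^k$. Add to $\psi_1$ a bump in the action, centered at $0$, of width $\omega=n^{-1/(2\beta+m)}$ and height $\omega^\beta$. The Kullback–Leibler divergence is $O(n\omega^{2\beta+m})=O(1)$. The value changes by
$$\tfrac12\omega^\beta=\tfrac12n^{-\gamma/(2\gamma+\gamma m/\beta)}.$$
The two-point bound completes the proof. ∎

For observed Bernoulli rewards, use the null $\frac12$ and the alternative $\frac12(1+g_\Phi)$. Then $1+\chi^2=\mathbb E(1+U)^n$, so Step (iv) is unnecessary.

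## B Proof of Theorem 4.2

Work on the event of Lemma 3.3. Its complement contributes $O(1/n)$ to the risk.

**Regular features.** Take $\delta=n^{-1/(2\gamma+d_*)}$ and write $g_s=r(s,\pi(s)+\cdot)$. Since $r$ is $\gamma$-Hölder,
$$g_s(0)=G_\delta g_s(0)+O(\delta^\gamma)=G_{t_0}g_s(0)+\sum_jD_jg_s(0)+O(\delta^\gamma).$$
The statistic $\widehat I[G_t]$ has variance at most $C(\theta t)^{-m}/n$. This settles the case $\beta\le\beta_*$ without using regularity. It also handles the term $G_{t_0}$ when $\beta>\beta_*$, because $\bar\gamma m/\beta\le d_*$.

Let $\beta>\beta_*$ and fix a band. Let $Q^*$ be the candidate obtained by rounding the Taylor polynomials of $\psi$. Since $\pi$ is Lipschitz, its derivative errors on the graph of the policy are at most
$$C\big((\theta\lambda)^{\beta-|\alpha|}+\delta\big)\le Ct\rho^{-|\alpha|}\qquad(1\le|\alpha|<\beta).$$
Here we used $\lambda^{\beta-1}=t/\rho$ and $\lambda\ge\rho$. The gradient error is $o(1)$, so $Q^*$ is admissible, and it fits at every state.

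Put $I_j=\int D_jg_s(0)\mu(s)\,ds$. By Lemma 3.4, $\widehat I[W^{j,Q,Q'}]$ has mean $I_j+O(\delta^\gamma)$ whenever $Q$ or $Q'$ equals $Q^*$.

The logarithm of the number of candidates is at most $C(\theta\lambda)^{-p}\log n$. Each summand of $\widehat I$ has size and variance at most $C\theta^{-6m}t^{-k}\rho^{-q}$. By Bernstein's inequality, with probability $1-O(1/n)$ all these statistics are within $C(\sqrt{\Xi/n}+\Xi/n)$ of their means, where
$$\Xi=\theta^{-6d}\log n\cdot t^{-k}\rho^{-q}\lambda^{-p}=\theta^{-6d}\log n\cdot t^{-m}(t/\rho)^{q-p/(\beta-1)}.\tag{7}$$
The min–max has the same accuracy. Taking $Q=Q^*$ bounds it above, and taking $Q'=Q^*$ bounds it below.

The last factor in (7) is a monomial in $t\in[\delta,t_0]$. At $t=\delta$ it equals $\delta^{-k-(d-k)/\beta}$. At $t=t_0$ it is at most $t_0^{-m}$. It is therefore at most $\delta^{-d_*}$ throughout. The total error is $O(\delta^\gamma\theta^{-6d}\log n)$, and $\varepsilon$ is arbitrary.

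**General features, $\beta>\beta_*$.** Take $\delta=n^{-1/(2\gamma+d_\circ)}$ and $\ell=\delta^{\max(1/2,\bar\gamma/\beta)}$. Let $P$ be the Taylor polynomial of $\psi(s,\pi(s)+\cdot)$, and let $f_\delta$ be the convolution of $f$ with $K$ at scale $\delta$. On $B(\ell)$ we have $g_s=f_\delta\circ P+O(\delta^\gamma)$.

Use candidates on cubes of side comparable to $(\delta/\ell)^{1/(\beta-1)}$, with no rank requirement. For two candidate polynomials $P_1,P_2$, choose $q$-dimensional subspaces $E_i\subset\ker\nabla P_i(0)$. Let $A_i$ be convolution with $K$ along $E_i$ at scale $\theta\ell$.

Suppose $P_i$ comes from $Q^*$. On $B(\ell)$, the first derivatives of $P$ along $E_i$ are $O(\delta/\ell+\ell)=O(\delta/\ell)$. Its higher derivatives are $O(1)=O(\delta\ell^{-|\alpha|})$. Thus $f_\delta\circ P$ is $\ell$-smooth along $E_i$, and $(I-A_i)(f_\delta\circ P)=O(\theta^N)$.

Convolutions commute, so the kernel of $G_\delta\,[I-(I-A_1)(I-A_2)]$ recovers $g_s(0)$ up to $O(\delta^\gamma)$ if either candidate is $Q^*$. Its $L^1$ norm is bounded and its supremum is $O(\theta^{-m}\delta^{-k}\ell^{-q})$. The same min–max argument applies, with the last factor in (7) replaced by
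$$\delta^{-m}(\delta/\ell)^{q-p/(\beta-1)}=\delta^{-d_\circ}.\qquad∎$$

## C Auxiliary Lemmas

**Proof of Lemma 3.3.** Put $w=e^r$. On a first fold of the auxiliary data, use a histogram with cells of side about $n^{-1/(2d)}$. Among comparisons whose first item lies in a cell, divide the count of $Y=1$ by the count of $Y=0$, and clip to $[1,e]$. The ratio of the expected counts is a weighted average of $w$ over the cell. Bernstein's inequality therefore gives a pilot with $\|\widehat w-w\|_\infty\le\xi=n^{-c}$, with probability $1-O(1/n)$.

Fix $M$ with $\xi^M\le n^{-1/2}$. For $u\in[1,e]$, define
$$\mathsf M_{ij}(u)=\int(1+u+w)^{-i}(1+u+\widehat w)^{-j}dx,\qquad1\le i,j\le M.$$
This matrix is within $O(\xi)$ of the Gram matrix of the functions $(1+u+w)^{-i}$. That Gram matrix is uniformly positive definite. Indeed, the range of $w$ contains $[1,e^{1/L}]$, so a combination with unit coefficient vector has absolute value at least $c$ somewhere. By Hölder continuity, it stays above $c/2$ on a ball of fixed radius.

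Suppose $\widehat{\mathsf M}(u)$ has error at most $\eta=o(1)$ at every value $u$ of $\widehat w$. Given a smooth $\varphi$ and a fresh comparison, put $u=\widehat w(X)$ and solve
$$\widehat{\mathsf M}(u)\,\mathsf a=\big((-1)^{i-1}\varphi^{(i)}(u)/i!\big)_{i\le M}.$$
Define the bounded label
$$R^\varphi=\varphi(u)+\big(1\{Y=1\}-u\,1\{Y=0\}\big)\sum_j\mathsf a_j\,(1+u+\widehat w(X'))^{-j}.$$
Given $X$ and $X'$, the factor involving $Y$ has mean
$$\frac{w(X)-u}{1+w(X)+w(X')}=\sum_{i=1}^M\frac{(-1)^{i-1}(w(X)-u)^i}{(1+u+w(X'))^{i}}+O(\xi^{M+1}).$$
Integrating over $X'$ and using Taylor's theorem gives
$$\mathbb E[R^\varphi\mid X]=\varphi(w(X))+O(\xi\eta+\xi^{M+1}).\tag{8}$$

Each entry of $\mathsf M$ is itself the mean of a smooth function of $w(X)$ times a known bounded function of $X$. Averaging the corresponding labels on a fresh fold therefore improves $\eta$ to $O(\xi\eta+\xi^{M+1}+\sqrt{\log n/n})$. This uses Hoeffding's inequality and a union bound over the at most $n$ values of $\widehat w$.

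Start from the plug-in matrix, for which $\eta=O(\xi)$. After $M$ rounds, $\eta=O(\sqrt{\log n/n})$. Now apply (8) with $\varphi=\log$. ∎

For an admissible $P_i$, let $\Psi_i(a)$ consist of $P_i(a)$ and the orthogonal projection of $a$ onto $\ker\nabla P_i(0)\cong\mathbb R^q$. This is a chart on a ball of fixed radius. The *slides*
$$S_i^z(a)=\Psi_i^{-1}(\Psi_i(a)+(0,z))$$
preserve $P_i$. They are the flows of linear combinations of $q$ vector fields with uniformly bounded derivatives.

**Lemma C.1 (Averaging along two foliations).** For $\ell\le\theta$ there is a signed measure $\nu$ on $B(C\ell)$ with total variation at most $C$ and
$$|\nu|(B(a,t))\le C(t/(\theta\ell))^q\quad\text{for all }a,t,$$
that has the following property. Let $u$ be bounded, with Lipschitz constant $O(\delta^{-2})$. Suppose that, for $i=1$ or for $i=2$, the maps $z\mapsto u(S_i^za)$ are $(\ell/\theta)$-smooth for $|a|,|z|\le C\ell$. Then $\int u\,d\nu=u(0)+O(\delta^\gamma)$.

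*Proof.* Consider the free nilpotent Lie group of step $N$ with two lists $\mathsf X_1,\mathsf X_2$ of $q$ generators each. For $Z=(z_1,\dots,z_{2M})$, let
$$\mathsf w(Z)=e^{z_1\cdot\mathsf X_1}e^{z_2\cdot\mathsf X_2}\cdots e^{z_{2M-1}\cdot\mathsf X_1}e^{z_{2M}\cdot\mathsf X_2}.$$
By Chow's theorem, the images of these maps cover the group as $M$ grows. By Sard's theorem, one of the maps is a submersion at some point $Z^*$. Fix this $M$ and $Z^*$, which depend only on $N$ and $q$.

Choose smooth kernels $K_j$, supported in small balls around $z_j^*$, with integral one and vanishing moments of orders $1,\dots,N$ about the origin. Such kernels exist on any ball. Let $i(j)=1$ for odd $j$ and $i(j)=2$ for even $j$, and define
$$A_ju(a)=\int K_j(z)\,u(S_{i(j)}^{\ell z}a)\,dz,\qquad A_0u(a)=\int K(z)\,u(S_2^{\theta\ell z}a)\,dz.$$
Put $\Pi=A_1\cdots A_{2M}$. We first show, using only that $u$ is bounded and Lipschitz, that
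$$(I-A_0)\Pi u(0)=O(\delta^\gamma).\tag{9}$$

Use $\mathsf w$ as part of a coordinate system near $Z^*$. For small $v$, this gives local diffeomorphisms $Z\mapsto Z_v$, smooth in $v$, with $Z_0=Z$ and $\mathsf w(Z_v)=e^{v\cdot\mathsf X_2}\mathsf w(Z)$. By the Baker–Campbell–Hausdorff formula, two words that agree in the group give compositions of slides whose endpoints differ by $O(\ell^{N+1})$.

Let $a_Z$ be the endpoint of the slides with parameters $\ell Z$, started at $0$. Changing variables gives
$$\Pi u(S_2^{\ell v}0)=\int\omega_v(Z)\,u(a_Z)\,dZ+O(\ell^{N+1}\delta^{-2}),$$
where $\omega_v$ is a fixed compactly supported kernel, smooth in $v$, with $\omega_0=\prod_jK_j$. Since $\int K(v)\,\omega_{\theta v}\,dv=\omega_0+O(\theta^N)$, this proves (9).

Now define
$$\Sigma=I+\sum_{j=1}^{2M}(-1)^jA_1\cdots A_j,\qquad\int u\,d\nu=u(0)-(I-A_0)\Sigma u(0).$$

If $u$ is smooth along the second slides, then $A_ju=u+O(\theta^N)$ for even $j$, including $j=0$. Pairing consecutive terms gives $\Sigma u=u+O(\theta^N)$, and the claim follows.

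If $u$ is smooth along the first slides, the same estimate holds for odd $j$. The other pairing gives $\Sigma u=\Pi u+O(\theta^N)$, and (9) applies.

Finally, the identity term cancels in the definition of $\nu$. Each remaining term ends with a slide whose parameter has bounded density at a scale of at least $\theta\ell$. Slides are bi-Lipschitz in their parameter, which gives the bound on balls. ∎

**Proof of Lemma 3.4.** Take $\nu$ from Lemma C.1 with $\ell=\theta^3\rho$, and define $W$ by $\int Wg=\int D_jg\,d\nu$. The kernel of $D_j$ has bounded $L^1$ norm, is supported in $B(t)$, and is bounded by $C(\theta^2t)^{-m}$. This gives both norm bounds.

Let $P$ be the Taylor polynomial of $\psi$ at $0$, and put $u=D_j(f\circ P)$. We claim that
$$D_jg=u+O(\delta^\gamma)\quad\text{on }B(\rho).\tag{10}$$
For $\gamma\le1$, this follows from $|\psi-P|\le C\delta$ on $B(2\rho)$. For $\gamma>1$, let $f_t,\psi_t$ be the convolutions with $K$ at scale $t$, and write
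$$f(\psi)-f(P)=[f_t(\psi_t)-f_t(P)]+[f_t(\psi)-f_t(\psi_t)]+[(f-f_t)(\psi)-(f-f_t)(P)].$$
The first bracket is $t$-smooth, so $D_j$ maps it to $O(\theta^N)$. The second is $O(t^\beta)=O(\delta^\gamma)$. The third is $O(t^{\gamma-1}\rho^\beta)=O(\delta^\gamma)$, because $f-f_t$ has Lipschitz constant $O(t^{\gamma-1})$. This proves (10).

It remains to check that Lemma C.1 applies to $u$. For $t'\in\{t_j,t_{j-1}\}$, the map $v\mapsto(P(a+\theta t'v)-P(a))/(\theta t')$ is a uniformly nondegenerate submersion with bounded derivatives in $(a,v)$. Use it as the first $k$ coordinates and integrate out the other $q$. This gives
$$G_{t'}(f\circ P)(a)=\int\widetilde K(a,x)\,f(P(a)+\theta t'x)\,dx,$$
where $\widetilde K$ has bounded derivatives and bounded support in $x$. Hence $u(a)=F(a,P(a))$ for a bounded function $F$. Each derivative of $F$ in its first argument costs $O(1)$, and each derivative in its second costs $O(1/(\theta t_j))$. In particular, $u$ has Lipschitz constant $O(\delta^{-2})$.

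Suppose $P_i$ fits $\psi$. Along its slides,
$$P(S_i^za)=P_i(a)+(P-P_i)(S_i^za),$$
whose $z$-derivatives of positive order are $O(t\rho^{-|\alpha|})$. Since $t_j\ge\theta t$, the chain rule shows that $z\mapsto u(S_i^za)$ is $\theta^2\rho$-smooth. Lemma C.1 and (10) now give $\int Wg=D_jg(0)+O(\delta^\gamma)$. ∎
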